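\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Concentrate Once, Compare Twice:\\
A Short Proof of the PRISMA Guarantee for Multiple Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dragazis, Chen and Pacchiano proved that their algorithm PRISMA evaluates $K$
policies in a stochastic linear contextual bandit to accuracy $\varepsilon$ from
$\widetilde{\mathcal O}((L^2S^2+\beta^2)(1\vee\rho^\star)/\varepsilon^2)$
contexts and rewards. Here $\rho^\star$ is the optimal value of a design problem,
and $L,S,\beta$ bound the features, the parameter and the noise. We give a short
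proof of their full theorem, for the same algorithm with the same constants.
One Chernoff bound, which we derive by elementary calculus, controls all feature
means and second moments. The triangle inequality is then used once to bound the
stopping stage and once to bound the final uncertainty. The proof needs neither
the minimax theorem, nor McDiarmid's inequality, nor the matrix Bernstein
inequality. The only concentration result it quotes is Hoeffding's inequality for
real random variables.
\end{abstract}

\section{Introduction}

A practitioner with many candidate policies for a contextual bandit would like to
learn all of their values from one experiment. Rewards are usually the scarce
resource, since asking a policy what it would do is much cheaper than doing it.

Dann, Ghavamzadeh and Marinov \cite{DGM} and Chen, Pacchiano and Paschalidis
\cite{CPP} showed how policies can share samples in tabular models. Dragazis, Chen
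and Pacchiano \cite{DCP} treated linear rewards with arbitrary context and action
spaces. Their algorithm, PRISMA, chooses a mixture of the policies from
reward-free data, runs it, and fits one ridge regression. Their analysis draws on
Sion's minimax theorem and on the McDiarmid, matrix Bernstein and Hoeffding
inequalities. It links these through a two-sided comparison between an empirical
and a population design objective. We ask:
\begin{quote}\itshape
Does the guarantee for PRISMA have a short proof from first principles?
\end{quote}

We give such a proof, based on three observations.
\begin{enumerate}
\item \emph{Both estimation problems are the same easy one.} If the regularizer
is placed inside each summand, a second-moment estimate becomes an average of
i.i.d.\ positive semidefinite matrices, each bounded by a multiple of its own
mean. A feature mean can be encoded in the same form. Such averages obey the
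scalar Chernoff argument, with noncommutativity handled by a single differential
inequality $g''\le g'$. Lieb's concavity theorem, which underlies the standard
proof of matrix Bernstein, is not needed, and neither is the Golden--Thompson
inequality.
\item \emph{The acceptance test transfers directly to the final data.} The square
root of the design objective is a maximum of norms. One triangle inequality
therefore carries it from the planning batch to the final batches, and the
population objective of the selected mixture never has to be bounded.
\item \emph{The last rejected stage bounds the cost.} Arguing from that stage
does not require knowing that some scale exceeds $\rho^\star$. This removes the
bound $\rho^\star\le d$, and its minimax proof, from the argument.
\end{enumerate}
The result is Theorem~\ref{thm:main}, which is the main theorem of
\cite{DCP}.\footnote{Appendix~\ref{app:overview} compares the two proofs step by
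step. Appendix~\ref{app:related} gives the origin of each ingredient.}

\section{Problem Formulation}

\paragraph{Notation.}
Write $[K]=\{1,\dots,K\}$, and let $\triangle$ be the probability simplex in
$\mathbb R^K$. The symbol $\preceq$ is the semidefinite order, $\norm{v}$ is the
Euclidean norm, $\norm{v}_H=\sqrt{v^\top Hv}$ for $H\succ0$, and
$a\vee b=\max\{a,b\}$.

The model is that of \cite{DCP}. Contexts $X$ are independent draws from an
unknown distribution. The learner knows a feature map $\phi$ with values in
$\mathbb R^d$ and $K$ randomized policies $\pi_1,\dots,\pi_K$. A \emph{query} to
$\pi_k$ draws $A\sim\pi_k(\cdot\mid X)$ with fresh randomness and reveals no
reward. \emph{Executing} $A$ reveals
\[
 R=\phi(X,A)^\top\theta^\star+\eta,\qquad
 \E[\eta\mid X,A]=0,\qquad |\eta|\le\beta .
\]
Given $(X,A)$, the reward has a fixed law and is independent of the past. The
bound $\beta$ is known and $\theta^\star$ is not. Put
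\[
 \bar\phi_k=\E_{\pi_k}[\phi],\qquad
 \Sigma_k=\E_{\pi_k}[\phi\phi^\top],\qquad
 \Sigma_\mu=\sum_k\mu_k\Sigma_k\quad(\mu\in\triangle).
\]
The goal is to estimate all the values $V_k=\bar\phi_k^\top\theta^\star$.

\begin{assum}[Boundedness]\label{as:bounded}
For known $L,S>0$, all features satisfy $\norm{\phi(x,a)}\le L$, and
$\norm{\theta^\star}\le S$.
\end{assum}

\begin{assum}[Coverage]\label{as:coverage}
Each $\Sigma_k$ is invertible.
\end{assum}

Coverage serves only to define the complexity of the instance,
\[
 \rho^\star=\min_{\mu\in\triangle}\max_{k\in[K]}
 \norm{\bar\phi_k}^2_{\Sigma_\mu^{-1}} .
\]

\section{Planning Phase}\label{sec:planning}

In this section and the next, fix $\lambda$ and $\ell$, and suppose that
\begin{equation}\label{eq:standing}
 0<\lambda\le L^2/3,\qquad \ell\ge\log4,\qquad
 \text{every batch has size at least }16L^2\ell/\lambda .
\end{equation}
A \emph{sample} is a batch $\phi_1,\dots,\phi_n$ of i.i.d.\ feature vectors. Its
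empirical moments and their expectations are
\[
 \hat m=\frac1n\sum_i\phi_i,\qquad
 \hat G=\frac1n\sum_i(\phi_i\phi_i^\top+\lambda I),\qquad
 m=\E\hat m,\qquad G=\E\hat G .
\]
Call the sample \emph{good} if
\begin{equation}\label{eq:good}
 \norm{\hat m-m}\le\tfrac32\sqrt\lambda
 \qquad\text{and}\qquad
 \tfrac12G\preceq\hat G\preceq\tfrac32G .
\end{equation}

\begin{lemma}\label{lem:good}
Under \eqref{eq:standing}, a sample is good with probability at least
$1-4de^{-\ell}$.
\end{lemma}

Appendix~\ref{app:good} contains the proof. We use goodness through the following
comparison. Let $H\succ0$ and $c>0$. If $\tilde H\succeq H/c$,
$\tilde H\succeq\lambda I$ and $\norm{\tilde v-v}\le a\sqrt\lambda$, then
\begin{equation}\label{eq:compare}
 \norm{\tilde v}_{\tilde H^{-1}}
 \le\norm{v}_{\tilde H^{-1}}+\norm{\tilde v-v}_{\tilde H^{-1}}
 \le\sqrt c\,\norm{v}_{H^{-1}}+a .
\end{equation}

A \emph{planning batch} draws fresh contexts and queries all $K$ policies on each.
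This produces one sample per policy. These $K$ samples may depend on one another.
Let $\hat\phi_k$ and $\hat G_k$ be the empirical moments of the $k$th sample, and
set
\[
 \hat G_\mu=\sum_k\mu_k\hat G_k,\qquad
 G_\mu=\Sigma_\mu+\lambda I,\qquad
 \hat F_\lambda(\mu)=\max_{k\in[K]}\norm{\hat\phi_k}^2_{\hat G_\mu^{-1}} .
\]
The function $\hat F_\lambda$ is the design objective of PRISMA. If all $K$
samples are good, averaging \eqref{eq:good} gives
\begin{equation}\label{eq:mix}
 \tfrac12G_\mu\preceq\hat G_\mu\preceq\tfrac32G_\mu
 \qquad\text{for all }\mu\in\triangle\text{ at once}.
\end{equation}

\begin{lemma}\label{lem:design}
\textup{(a)} Every planning batch satisfies $\min_\mu\hat F_\lambda(\mu)\le d$.
\textup{(b)} If its $K$ samples are good, then also
$\min_\mu\hat F_\lambda(\mu)\le9(1\vee\rho^\star)$.
\end{lemma}

Appendix~\ref{app:design} contains the proof. Part (b) is the first use of
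\eqref{eq:compare}.

\section{Sampling phase}\label{sec:sampling}

Let $\hat\mu$ be a mixture chosen from the planning data. PRISMA now draws two
fresh, independent batches. The \emph{mean batch} is collected like a planning
batch, and its empirical means are $\tilde\phi_1,\dots,\tilde\phi_K$. The
\emph{reward batch} has $M$ rounds. Each round draws a context and, independently,
a policy from $\hat\mu$, and executes that policy's action. With $\phi_i$ and
$R_i$ the resulting features and rewards, the estimates are
\begin{equation}\label{eq:ridge}
 B=\frac1M\sum_{i=1}^M\phi_i\phi_i^\top+\lambda I,\qquad
 \hat V_k=\tilde\phi_k^\top B^{-1}\Big(\frac1M\sum_{i=1}^M\phi_iR_i\Big).
\end{equation}
A single number, $u_k=\norm{\tilde\phi_k}_{B^{-1}}$, controls both the ridge bias
and the noise.

\begin{lemma}\label{lem:error}
Fix $k$ and condition on all contexts and actions. With probability at least
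$1-2e^{-\ell}$,
\begin{equation}\label{eq:error}
 |\hat V_k-V_k|\le S\norm{\tilde\phi_k-\bar\phi_k}
 +\Big(S\sqrt\lambda+\beta\sqrt{2\ell/M}\Big)u_k .
\end{equation}
\end{lemma}

Appendix~\ref{app:error} contains the proof. To bound $u_k$, note that, given the
planning data, the reward features form a sample with $\hat G=B$ and
$G=G_{\hat\mu}$. Suppose that this sample and the samples of the planning and mean
batches are good. By \eqref{eq:good} and \eqref{eq:mix},
\[
 B\succeq\tfrac12G_{\hat\mu}\succeq\tfrac13\hat G_{\hat\mu}
 \qquad\text{and}\qquad
 \norm{\tilde\phi_k-\hat\phi_k}\le3\sqrt\lambda .
\]
The second use of \eqref{eq:compare}, with $c=a=3$, now gives
\begin{equation}\label{eq:u}
 u_k\le\sqrt{3\hat F_\lambda(\hat\mu)}+3 .
\end{equation}

\section{Algorithm and guarantees}\label{sec:algorithm}

We keep the parameters of \cite{DCP}:
\begin{gather*}
 J=\lceil\log_2d\rceil,\qquad
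 \zeta=\frac{\delta}{J+4},\qquad
 \ell=\log\frac{4Kd}{\zeta},\qquad
 r_j=2^j,\qquad
 \lambda_j=\frac{\varepsilon^2}{2048S^2r_j},\\
 n_j=\Big\lceil\frac{16L^2\ell}{\lambda_j}\Big\rceil,\qquad
 M_j=\Big\lceil\frac{16L^2\ell}{\lambda_j}\vee
 \frac{4096\beta^2r_j\ell}{\varepsilon^2}\Big\rceil .
\end{gather*}

\paragraph{Algorithm (PRISMA \cite{DCP}).}
\begin{enumerate}
\item For $j=0,\dots,J$, draw a planning batch of size $n_j$ and find a minimizer
$\hat\mu_j$ of its objective $\hat F_{\lambda_j}$. Stop at the first stage with
$\hat F_{\lambda_j}(\hat\mu_j)\le9r_j$, and call it $\hat\jmath$.
\item Put $\hat\mu=\hat\mu_{\hat\jmath}$, $\lambda=\lambda_{\hat\jmath}$ and
$M=M_{\hat\jmath}$. Draw a mean batch of size $n_{\hat\jmath}$ and a reward batch
of size $M$.
\item Output $\hat V_1,\dots,\hat V_K$ from \eqref{eq:ridge}.
\end{enumerate}

\begin{theorem}[Dragazis, Chen and Pacchiano \cite{DCP}]\label{thm:main}
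Let Assumptions~\ref{as:bounded} and~\ref{as:coverage} hold, let
$0<\varepsilon<LS$ and $0<\delta<1$, and let the minimizers in Step~1 be exact.
Then PRISMA always accepts a stage $\hat\jmath\le J$. On an event of probability
at least $1-\delta$,
\[
 \max_{k\in[K]}|\hat V_k-V_k|\le\varepsilon,\qquad
 r_{\hat\jmath}\le2(1\vee\rho^\star),
\]
and the numbers of contexts drawn and of rewards observed are both
\[
 \mathcal O\left(\frac{(L^2S^2+\beta^2)(1\vee\rho^\star)}{\varepsilon^2}
 \log\frac{Kd\log(d+4)}{\delta}\right),
\]
with a universal constant. With $d$ in place of $1\vee\rho^\star$, this resource
bound holds for every realization.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\section{Discussion}

Two further facts can be read off the argument. First, the proof of
Lemma~\ref{lem:design}(a) applies unchanged to the pairs $(\bar\phi_k,\Sigma_k)$.
It therefore recovers the bound $\rho^\star\le d$ of \cite{DCP}, although we never
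use it. Second, Assumption~\ref{as:coverage} can be dropped if $\rho^\star$ is
defined as $\inf_\mu\sup_{\lambda>0}\max_k\norm{\bar\phi_k}^2_{G_\mu^{-1}}$, which
agrees with the original definition under coverage. Indeed, $\rho^\star$ enters
only through \eqref{eq:first}, which involves only regularized matrices.

Whether $\rho^\star$ also governs a lower bound is asked in \cite{DCP}. Our proof
does not address that question.

\section*{AI disclosure}
This note was written by an AI model, Claude. Its proofs have not been refereed or
checked by a proof assistant.

\begin{thebibliography}{99}
\bibitem{AW} R.~Ahlswede and A.~Winter. Strong converse for identification via
quantum channels. \emph{IEEE Trans. Inform. Theory} 48:569--579, 2002.
\bibitem{ALO} Z.~Allen-Zhu, Y.~T. Lee and L.~Orecchia. Using optimization to
obtain a width-independent, parallel, simpler, and faster positive SDP solver.
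\emph{SODA}, 2016. arXiv:1507.02259.
\bibitem{CPP} Y.~Chen, A.~Pacchiano and I.~Ch. Paschalidis. Multiple-policy
evaluation via density estimation. arXiv preprint, 2024.
\bibitem{DGM} C.~Dann, M.~Ghavamzadeh and T.~V. Marinov. Multiple-policy
high-confidence policy evaluation. \emph{AISTATS}, 2023.
\bibitem{DCP} S.~Dragazis, Y.~Chen and A.~Pacchiano. Explore once, evaluate many:
Multiple policy evaluation for stochastic linear bandits. arXiv:2610.22252, 2026.
\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\bibitem{HKZ} D.~Hsu, S.~M. Kakade and T.~Zhang. Random design analysis of ridge
regression. \emph{Found. Comput. Math.} 14:569--600, 2014.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems.
\emph{Canad. J. Math.} 12:363--366, 1960.
\bibitem{MJCFT} L.~Mackey, M.~I. Jordan, R.~Y. Chen, B.~Farrell and J.~A. Tropp.
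Matrix concentration inequalities via the method of exchangeable pairs.
\emph{Ann. Probab.} 42:906--945, 2014.
\bibitem{MR} J.~Mourtada and L.~Rosasco. An elementary analysis of ridge
regression with random design. arXiv:2203.08564, 2022.
\bibitem{Nes} Yu.~Nesterov. Smoothing technique and its applications in
semidefinite optimization. \emph{Math. Program.} 110:245--259, 2007.
\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12:389--434, 2012.
\bibitem{ZDLB} A.~Zanette, K.~Dong, J.~Lee and E.~Brunskill. Design of experiments
for stochastic contextual linear bandits. \emph{NeurIPS}, 2021. arXiv:2107.09912.
\end{thebibliography}

\appendix

\section{Overview of the proof}\label{app:overview}

Every feature sample that PRISMA draws, in any of its three kinds of batch, falls
under Lemma~\ref{lem:good}. Once all samples are good, \eqref{eq:compare} is
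applied from the population to a planning batch, and from the accepted planning
batch to the final batches. The table shows what this replaces.

\begin{center}\small
\begin{tabular}{lll}
\hline
Step & In \cite{DCP} & Here\\
\hline
Feature means & variance bound and McDiarmid & Lemma~\ref{lem:chernoff}, proved below\\
Second moments & matrix variance bound and matrix Bernstein & the same lemma\\
$\rho^\star\le d$ & Sion's minimax theorem & not needed\\
Stopping and uncertainty & two objective comparisons, then a third for $B$ & \eqref{eq:compare}, twice\\
Termination & determinant maximization & the same idea\\
Bias and noise & ridge identity and Hoeffding & the same idea\\
\hline
\end{tabular}
\end{center}

\section{Related work}\label{app:related}

The closest work is \cite{DCP}, which contains the only earlier proof of
Theorem~\ref{thm:main} that we know of. The algorithm and the theorem are theirs.
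We also take from them the form of the event \eqref{eq:good}, its extension to
mixtures, the division of the error into mean error, bias and noise, and the use
of a determinant maximizer for termination. That last idea goes back to Kiefer and
Wolfowitz \cite{KW}. Planning from reward-free contexts appears earlier in
\cite{ZDLB}. Our contribution is the shorter route described in the introduction.

Lemma~\ref{lem:chernoff} is a form of the operator Chernoff bound of Ahlswede and
Winter \cite{AW}, and we use their trace-exponential method. Where they apply the
Golden--Thompson inequality, we integrate a second-derivative bound known in
semidefinite optimization; see Nesterov \cite{Nes} and, for positive semidefinite
directions, Allen-Zhu, Lee and Orecchia \cite[Lemma~2.3]{ALO}. Mackey et al.\
\cite{MJCFT} give another elementary approach to matrix concentration. Encoding a
vector as a symmetric matrix is the standard dilation; see \cite{Tro}. We claim no
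novelty for these tools.

Relative approximation of regularized second moments is a standard step in the
analysis of ridge regression \cite{HKZ}. Mourtada and Rosasco \cite{MR} avoid it
by an exchangeability argument that bounds the expected risk. Here we need a
high-probability statement for a data-dependent mixture, which \eqref{eq:mix}
supplies.

\section{Planning phase}

We begin with the concentration bound behind Lemma~\ref{lem:good}.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $Y_1,\dots,Y_n$ be i.i.d.\ symmetric $D\times D$ matrices with mean $G\succ0$
and $0\preceq Y_i\preceq\kappa G$. For $0<t\le1$, with probability at least
$1-2De^{-nt^2/(3\kappa)}$,
\[
 (1-t)G\preceq\frac1n\sum_iY_i\preceq(1+t)G .
\]
\end{lemma}

\begin{proof}
Fix a symmetric $C$ and a matrix $0\preceq Z\preceq I$. Put $H=C+sZ$ and
$g(s)=\tr e^H$. The differentiation rule
$\frac{d}{ds}e^H=\int_0^1e^{\tau H}Ze^{(1-\tau)H}\,d\tau$ gives
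$g'(s)=\tr(Ze^H)$. Differentiate again, and write $Z$ in an orthonormal eigenbasis
of $H$, with eigenvalues $h_p$. Convexity of the exponential and $Z^2\preceq Z$
give
\[
 g''(s)=\sum_{p,q}Z_{pq}^2\int_0^1e^{\tau h_q+(1-\tau)h_p}\,d\tau
 \le\sum_{p,q}Z_{pq}^2\,\frac{e^{h_p}+e^{h_q}}2
 =\tr(Z^2e^H)\le g'(s).
\]
Thus $e^{-s}g'(s)$ is nonincreasing, so $g(s)-e^sg'(0)$ is largest at $s=0$. In
other words,
\begin{equation}\label{eq:step}
 \tr e^{C+sZ}\le\tr e^C+(e^s-1)\tr(Ze^C)\qquad\text{for all }s\in\mathbb R .
\end{equation}

Let $Z_i=G^{-1/2}Y_iG^{-1/2}/\kappa$, so that $0\preceq Z_i\preceq I$ and
$\E Z_i=I/\kappa$. By \eqref{eq:step} and independence, adding $sZ_i$ to
$C=s(Z_1+\dots+Z_{i-1})$ multiplies $\E\tr e^C$ by at most
$1+(e^s-1)/\kappa\le e^{(e^s-1)/\kappa}$. Hence, with $\nu=n/\kappa$ and
$W=\sum_iZ_i-\nu I$,
\[
 \E\tr e^{sW}\le De^{\nu(e^s-1-s)}\le De^{3\nu s^2/4}\qquad(|s|\le1).
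\]
Take $s=2t/3$. If the conclusion fails, then $W$ has an eigenvalue of modulus
greater than $t\nu$, so $\tr e^{sW}+\tr e^{-sW}>e^{st\nu}$. By Markov's
inequality, this has probability at most
$2De^{3\nu s^2/4-st\nu}=2De^{-\nu t^2/3}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

Since $G\succeq\lambda I$, the matrices $Y_i=\phi_i\phi_i^\top+\lambda I$ satisfy
\[
 0\preceq Y_i\preceq(L^2+\lambda)I\preceq\frac{4L^2}{3\lambda}\,G .
\]
Apply Lemma~\ref{lem:chernoff} with $\kappa=4L^2/(3\lambda)$ and $t=1/2$. Then
$nt^2/(3\kappa)=n\lambda/(16L^2)\ge\ell$, so the second condition in
\eqref{eq:good} fails with probability at most $2de^{-\ell}$.

For the mean, the symmetric matrix
$\left(\begin{smallmatrix}0&v\\v^\top&0\end{smallmatrix}\right)$ has operator norm
$\norm{v}$, and $\norm{\phi_i-m}\le2L$. Therefore
\[
 Y_i=I_{d+1}+\frac1{2L}
 \begin{pmatrix}0&\phi_i-m\\(\phi_i-m)^\top&0\end{pmatrix}
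\]
has mean $I$ and satisfies $0\preceq Y_i\preceq2I$. Apply Lemma~\ref{lem:chernoff}
with $\kappa=2$ and $t=3\sqrt\lambda/(4L)\le1$, for which $nt^2/6\ge3\ell/2$. Its
conclusion reads $\norm{\hat m-m}\le2Lt=\frac32\sqrt\lambda$. This fails with
probability at most $2(d+1)e^{-3\ell/2}\le2de^{-\ell}$, because $e^{\ell/2}\ge2$.
\qed

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}

(a) Let $\mu$ maximize $\det\hat G_\mu$ on the compact set $\triangle$, and fix
$k$. For $s>0$, the matrix $(\hat G_\mu+s\hat G_k)/(1+s)$ is another mixture. Also
$\hat G_k\succeq\hat\phi_k\hat\phi_k^\top$, since an empirical covariance is
positive semidefinite. Hence
\[
 (1+s)^d\ge\frac{\det(\hat G_\mu+s\hat G_k)}{\det\hat G_\mu}
 \ge\frac{\det(\hat G_\mu+s\hat\phi_k\hat\phi_k^\top)}{\det\hat G_\mu}
 =1+s\norm{\hat\phi_k}^2_{\hat G_\mu^{-1}} .
\]
Subtract $1$, divide by $s$, and let $s\downarrow0$ to get
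$\norm{\hat\phi_k}^2_{\hat G_\mu^{-1}}\le d$.

(b) By \eqref{eq:good} and \eqref{eq:mix}, we may apply \eqref{eq:compare} with
$c=2$ and $a=3/2$. For all $\mu$ and $k$,
\begin{equation}\label{eq:first}
 \norm{\hat\phi_k}_{\hat G_\mu^{-1}}
 \le\sqrt2\,\norm{\bar\phi_k}_{G_\mu^{-1}}+\tfrac32 .
\end{equation}
Since $G_\mu\succeq\Sigma_\mu$, maximizing over $k$ and minimizing over $\mu$
gives $\min_\mu\hat F_\lambda(\mu)\le(\sqrt{2\rho^\star}+\frac32)^2$. This is at
most $9(1\vee\rho^\star)$, because $\sqrt2+\frac32<3$. \qed

\section{Sampling phase}

We use Hoeffding's inequality \cite[Theorem~2]{Hoe} in the following form. If
$\eta_1,\dots,\eta_M$ are independent and centered with $|\eta_i|\le\beta$, and
$c_1,\dots,c_M$ are real constants, then for every $\ell>0$,
\[
 \mathbb P\Big(\Big|\sum_ic_i\eta_i\Big|>
 \beta\sqrt{2\ell\textstyle\sum_ic_i^2}\Big)\le2e^{-\ell}.
\]

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}

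Let $z=B^{-1}\tilde\phi_k$ and $c_i=z^\top\phi_i/M$. Then $\hat V_k=\sum_ic_iR_i$
and $\sum_ic_i\phi_i=(B-\lambda I)z=\tilde\phi_k-\lambda z$. Consequently
\[
 \hat V_k-V_k=(\tilde\phi_k-\bar\phi_k-\lambda z)^\top\theta^\star
 +\sum_ic_i\eta_i,
 \qquad
 u_k^2=z^\top Bz=\lambda\norm{z}^2+M\sum_ic_i^2 .
\]
The second identity gives $\norm{\lambda z}\le\sqrt\lambda\,u_k$ and
$\sum_ic_i^2\le u_k^2/M$. No action depends on an observed reward. So, given all
contexts and actions, the $c_i$ are constants and the $\eta_i$ are independent and
centered. In the first identity, apply Cauchy--Schwarz to the first term and
Hoeffding's inequality to the second. \qed

\section{Algorithm and guarantees}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\varepsilon<LS$, every $\lambda_j$ is less than $L^2/2048$. Thus
\eqref{eq:standing} holds for each batch, with $\lambda_j$ at stage $j$ and
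$\lambda_{\hat\jmath}$ for the two final batches.

\paragraph{Termination.}
By Lemma~\ref{lem:design}(a) and $d\le r_J$, stage $J$ accepts whenever it is
reached. Write $r=r_{\hat\jmath}$. Then $1\le r\le2^J\le2d$ in every realization.

\paragraph{The event.}
PRISMA draws at most $K(J+1)$ planning samples, $K$ mean samples and one reward
sample, so at most $K(J+3)$ in all. Whether a given sample is drawn, and its size,
law and regularizer, are determined by the earlier batches. By
Lemma~\ref{lem:good}, applied conditionally on those batches, each sample is drawn
and not good with probability at most $4de^{-\ell}=\zeta/K$. Each of the $K$
inequalities \eqref{eq:error} fails with probability at most
$2e^{-\ell}\le\zeta/K$. So with probability at least $1-(J+4)\zeta=1-\delta$, all
drawn samples are good and \eqref{eq:error} holds for all $k$. The next two steps
take place on this event.

\paragraph{The accepted scale.}
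If $\hat\jmath=0$, then $r=1$. Otherwise stage $\hat\jmath-1$ was rejected, and
Lemma~\ref{lem:design}(b) gives $9r/2<9(1\vee\rho^\star)$. In both cases
$r\le2(1\vee\rho^\star)$.

\paragraph{Accuracy.}
The acceptance test and \eqref{eq:u} give $u_k\le\sqrt{27r}+3\le9\sqrt r$. By the
choice of parameters, both $S\sqrt\lambda$ and $\beta\sqrt{2\ell/M}$ are at most
$\varepsilon/\sqrt{2048r}$. Since
$\norm{\tilde\phi_k-\bar\phi_k}\le\frac32\sqrt\lambda$, inequality
\eqref{eq:error} yields
\[
 |\hat V_k-V_k|\le\frac{\frac32+18\sqrt r}{\sqrt{2048r}}\,\varepsilon
 \le\frac{20}{45}\,\varepsilon<\varepsilon .
\]

\paragraph{Resources.}
Let $N=32768(L^2S^2+\beta^2)\ell/\varepsilon^2\ge1$. Then
$n_j\le M_j\le\lceil Nr_j\rceil\le2Nr_j$. In every realization, the number of
rewards is at most the number of contexts, which is
\[
 \sum_{j\le\hat\jmath}n_j+n_{\hat\jmath}+M\le4Nr+2Nr+2Nr=8Nr .
\]
Put $x=Kd\log(d+4)/\delta\ge\log5$. Since $J+4\le5\log(d+4)$, we have
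$\ell\le\log(20x)\le8\log x$. The two resource bounds now follow from
$r\le2(1\vee\rho^\star)$ on the event above and from $r\le2d$ always. \qed

\end{document}
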